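# An Exponential Depth Hierarchy for Equivariant Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant network can be made more expressive by adding layers or by enlarging its hidden representations. With large enough representations, one hidden layer is already universal. We show that trading one resource for the other is exponentially expensive at every depth. For each $h$ we exhibit an equivariant ReLU network with $n$ inputs, $h$ layers and fewer than $2n$ units. Under an explicit input distribution, any equivariant network with $h-1$ layers needs $\exp(n^{\Omega(1/h)})$ units to predict its output better than chance. The bound allows arbitrary hidden permutation representations, activations and weights, and any number of channels. For every smaller depth $L\ge2$, up to order $\log n/\log\log n$, we determine the least size to be $\exp(n^{\Theta(1/L)})$. The results hold for the symmetries of nested sets, and the hierarchy carries over to graph networks of any tensor order and to graph transformers.

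## 1 Introduction

A basic question about neural networks is whether one more layer can save an exponential number of neurons. For bounded targets with a moderate Lipschitz constant, this happens when passing from two layers to three [9]. Beyond depth four, proving it would give lower bounds for threshold circuits that have been out of reach for decades [25, 26]. The networks applied to nested sets and graphs are more structured, since each of their layers commutes with a group of permutations. This paper answers the question for these networks, at every depth.

The difficulty is that an equivariant network has a resource besides depth and channels. Its hidden units may be indexed by pairs, by tuples, by subsets, or by any other set on which the group acts. With large enough index sets, one hidden layer is universal [15, 21]. A lower bound for one architecture therefore leaves open that other index sets remove the need for depth. A depth hierarchy has to rule out all index sets of subexponential size.

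Our target is a familiar one. Place bits at the leaves of a tree of height $h$, and give an inner node the value $1$ exactly when none of its children has value $1$. This is the evaluation of a game tree. The value at the root does not depend on the order of siblings, and an equivariant network finds it with one layer per level. A network can skip a level by keeping a unit for every subset of siblings, but this takes exponentially many units. We prove that every equivariant way of skipping a level has an exponential cost.

The proof has two ingredients. First, a unit with a subexponential orbit singles out only a small subtree, and treats the other nodes symmetrically. Second, we construct inputs on which symmetric averaging over one level divides the degree of a polynomial by a large factor. What a layer learns by pooling is a polynomial of low degree, so it disappears after a few such averages. This limits the speed at which information climbs the tree.

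Section 2 reviews earlier work, and Section 3 defines the networks. Section 4 gives the upper bounds, then the hard inputs and the lower bound. Section 5 applies the result to graphs. The lower bound is proved in Appendix A.

## 2 Related Works

For unconstrained networks, Eldan and Shamir [9] separate depth three from depth two. Telgarsky [24] separates widely different depths using targets with exponentially many oscillations. Exponential separations between all consecutive depths are classical for AND–OR circuits [12] and for monotone threshold circuits [13], where the hard functions are also game trees. Those theorems restrict the gates. We restrict only the symmetry of the wiring.

For equivariant networks, Maron et al. [18] bound the tensor order needed for universality. Pacini et al. [20] study how depth and hidden representations affect which inputs can be separated. Zweig and Bruna [28] prove an exponential gap between singleton and pairwise set architectures with analytic activations. Bhattacharyya [4] shows that, for symmetric functions of bits, a set architecture costs only a nearly linear additive overhead.

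There are also strong lower bounds on the number of rounds of the $k$-dimensional Weisfeiler–Leman algorithm [3, 11]. A round changes one index of a tuple, whereas a layer may pool over all of them. The known translation loses a factor of order $k$ [10], so it cannot resolve a single layer. To our knowledge, no exponential separation between all consecutive depths was known when hidden representations are unrestricted.

Several of our tools have earlier forms. Assigning small supports to gates is the central method for symmetric circuits [2]. Our version for trees uses Bochert's commutator argument [8, §3.3]. Symmetrizing polynomials goes back to Minsky and Papert [19]. Moment-matching distributions are composed across levels in lower bounds on the approximate degree of AND–OR trees [6, 23], and in stability bounds for message passing [7]. Since our units are arbitrary functions, we need moments to match exactly within each individual input. We obtain this from the Prouhet–Tarry–Escott problem [5].

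**Relation to Rossman [22] and He and Rossman [14].** These are the closest results. They give size–depth trade-offs for invariant formulas that compute parity and products of group elements, and [14] allows majority gates. In those trade-offs, the size at one depth is at most quasi-polynomial in the size at the next. Here the size jumps from linear to exponential when one layer is removed, and the jump can be placed at any depth.

## 3 Preliminaries

Logarithms are to base two, and $\sigma(z)=\max\{z,0\}$.

### 3.1 Trees and Their Symmetries

Fix $m\ge4$ and $h\ge2$. The nodes of the tree are the words over $\{1,\dots,m\}$ of length at most $h$, and the children of $u$ are $u1,\dots,um$. A word of length $\ell$ has *height* $h-\ell$. The root has height $h$, and the $n=m^h$ leaves have height $0$.

Let $G$ be the automorphism group of the rooted tree. It acts on inputs $x\in\mathbb R^n$ by $(gx)_w=x_{g^{-1}w}$. This is the iterated wreath product $S_m\wr\dots\wr S_m$, the symmetry group of $h$-fold nested sets. Its equivariant linear maps on $\mathbb R^n$ are combinations of operators that pool over subtrees and broadcast the result [27].

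Define $f_w(x)=x_w$ at a leaf, and
$$f_u(x)=\sigma\Big(1-\sum_{w\text{ child of }u}f_w(x)\Big) \tag{1}$$
at an inner node. Our target $f$ is the value at the root. It is $G$-invariant, takes values in $[0,1]$, and is $1$-Lipschitz in the $\ell_1$ norm. On bits it is the NOR tree.

### 3.2 Equivariant Networks

A *$G$-network* has layers $V_0,\dots,V_T$, each a finite set with an action of $G$. Their elements are called *units*. The layer $V_0$ consists of the input coordinates, and $V_T$ is a single output unit.

Every unit $v$ has a state $y_v(x)$, which may lie in any set. The state of an input unit is its coordinate of $x$. Write $[v]$ and $[v,v']$ for the orbits of a unit and of a pair of units. For $v\in V_t$ with $t\ge1$,
$$y_v=\Phi_{[v]}\Big(\big\{\!\!\big\{\,([v,v'],\,y_{v'}) : v'\in V_0\cup\dots\cup V_{t-1}\big\}\!\!\big\}\Big). \tag{2}$$
Here double braces denote a multiset, and the functions $\Phi_{[v]}$ are arbitrary. Induction on $t$ gives
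$$y_{gv}(gx)=y_v(x)\qquad(g\in G). \tag{3}$$
The same definition applies to any finite group acting on the input coordinates.

A layer is *local* if each of its units $v$ uses only those $v'$ that are fixed by the stabilizer $G_v$. Otherwise it is a *pooling* layer. The *depth* of a network is its number of pooling layers, and its *size* is its number of units. A network *computes* $f$ if, on $\{0,1\}^n$, its output is positive exactly where $f=1$.

An equivariant multilayer perceptron (MLP) with any pointwise activation is a $G$-network. Indeed, a matrix commutes with the permutation actions exactly when its $(v,v')$ entry depends only on $[v,v']$. The definition also allows skip connections, normalization and attention. Broadcasting and positionwise MLPs are local, so they add nothing to the depth.

Our lower bound holds for all $G$-networks. Our upper bounds use equivariant ReLU MLPs and count every layer, including the output.

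## 4 Size and Depth of Equivariant Networks

We begin with the easier direction, which shows how size can replace depth.

### 4.1 Trading Depth for Size

Equation (1) is itself an equivariant ReLU MLP with $h$ layers and fewer than $2n$ units. Storing $f_u$ on every leaf below $u$ turns it into a one-channel stack of the layers of [27].

**Example 1 (Removing one layer).** Let $h\ge3$, and let $u$ have height $2$. On bits, expanding $f_u=\prod_w(1-f_w)$ over the children $w$ of $u$ gives
$$f_u=\sum_{J\subseteq\text{children of }u}(-1)^{|J|}\,\sigma\Big(1-\sum_{z\text{ leaf below }J}x_z\Big).$$
One layer with units $(u,J)$ therefore replaces the first two layers of (1). The new network has $h-1$ layers and at most $n2^m$ units.

> **Claim 1.** For $2\le L<h$, an equivariant ReLU MLP with $L$ layers and at most $n\,2^{n^{4/L}}$ units equals $f$ on $\{0,1\}^n$.

*Proof.* Choose heights $0=a_0<\dots<a_{L-1}=h-1$ with gaps at most $\lceil (h-1)/(L-1)\rceil\le4h/L$. For a node $u$ of height $a_i$, let $D(u)$ be its descendants of height $a_{i-1}$. Then $|D(u)|\le n^{4/L}$.

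Layer $i$ has a unit $(u,z)$ for each such $u$ and each $z\in\{0,1\}^{D(u)}$. Its state is
$$\sigma\Big(1-\sum_{w\in D(u)}\big(z_w+(1-2z_w)f_w\big)\Big),$$
which is the indicator that $f_w=z_w$ for all $w\in D(u)$. Thus $f_u$ is the sum of the states of those units $(u,z)$ for which $z$ gives $u$ the value $1$. It follows that each layer applies $\sigma$ to an affine function of the preceding layer. The last layer applies (1) at the root. All weights are invariant under the action $g(u,z)=(gu,z\circ g^{-1})$. ∎

### 4.2 Balanced Inputs

Put $R=\lfloor\sqrt m\rfloor$ and
$$d=\max\Big\{2,\ \Big\lfloor\sqrt{R/\log(R+1)}\Big\rfloor\Big\}=\Omega\big(m^{1/4}/\sqrt{\log m}\big).$$
The next claim is the classical pigeonhole bound for the Prouhet–Tarry–Escott problem [5], normalized for our use.

> **Claim 2.** There are integers $r,s\ge2$ with $rs\le m$, and multisets $P,Q$ of $s$ numbers from $\{0,\dots,r\}$, with the following properties. The number $0$ occurs once in $P$ and does not occur in $Q$, and
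> $$\sum_{c\in P}c^e=\sum_{c\in Q}c^e\qquad(1\le e<d).$$

*Proof.* If $d=2$, take $P=\{\!\{0,2\}\!\}$ and $Q=\{\!\{1,1\}\!\}$.

Otherwise, map each subset of $\{0,\dots,R-1\}$ to its size and its power sums of orders $1,\dots,d-1$. The number of possible images is at most $(R+1)^{d(d+1)/2}<(R+1)^{d^2}\le2^R$, so two subsets have the same image. Remove their common elements. This leaves disjoint nonempty sets of equal size $s$ and equal sum, so $s\ge2$.

Translate both sets so that the least element of their union is $0$. By the binomial theorem, the power sums still agree. Let $P$ be the set containing $0$, let $Q$ be the other, and let $r$ be the largest element. Then $r\ge2$ and $rs\le R^2\le m$. ∎

For $t\in\{0,\dots,r\}$, define a multiset of $m$ numbers by
$$M(t)=\ t\text{ copies of }P,\quad r-t\text{ copies of }Q,\quad\text{and }m-rs\text{ ones}.$$
It has three properties:

- **(M1)** It contains exactly $t$ zeros.
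- **(M2)** The multiplicity of each number, and hence each power sum, is affine in $t$.
- **(M3)** Its power sums of orders less than $d$ do not depend on $t$.

A labeling $\lambda$ of the nodes by $\{0,\dots,r\}$ is *balanced* if the children of every inner node $u$ carry the multiset of labels $M(\lambda(u))$. Let $\Lambda$ be the set of balanced labelings. Any label at the root extends downward to a balanced labeling.

The input $x(\lambda)$ has a $1$ at exactly the leaves labeled $0$. By (M1) and induction on height, $f_u(x(\lambda))=1$ exactly when $\lambda(u)=0$. Fix balanced labelings with root labels $0$ and $1$, and call their inputs $x^+$ and $x^-$. Then
$$f(x^+)=1,\qquad f(x^-)=0.$$

**Example 2 (Four children).** For $m=4$, the multisets $M(0)$, $M(1)$, $M(2)$ are $\{\!\{1,1,1,1\}\!\}$, $\{\!\{0,1,1,2\}\!\}$, $\{\!\{0,0,2,2\}\!\}$. Take $h=3$. Whatever the root label, exactly four nodes of height $1$ have value $1$, so counting them reveals nothing.

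Units indexed by pairs of siblings do better. The number of ordered sibling pairs of height $1$ with both values $1$ is $\sum_{c\in M(t)}c(c-1)=2t$, where $t$ is the root label. Thus larger hidden representations can skip a level. Matching more moments is what prevents this.

### 4.3 The Lower Bound

For $1\le L<h$, put
$$K(L)=\frac{d^{\lfloor (h-1)/L\rfloor}}{36h}.$$

> **Theorem 4.1.** Let $1\le L<h$. Every $G$-network of depth at most $L$ whose outputs on $x^+$ and $x^-$ differ has an orbit containing at least $2^{K(L)}$ units.

The proof is given in Appendix A. Since the bound concerns a single orbit, adding channels does not help.

The theorem also excludes approximation. Let $\mathcal D$ be the distribution of $gx^{\pm}$, with the sign and $g\in G$ chosen uniformly. By (3), a network below the bound is constant on the support of $\mathcal D$. Its classification error is then $1/2$, and its mean squared error is at least $1/4$.

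> **Corollary 4.2.**
>
> 1. Fix $h\ge2$ and let $m$ be sufficiently large. Then $f$ has an equivariant ReLU MLP with $h$ layers and fewer than $2n$ units. Every $G$-network of depth $h-1$ that beats chance on $\mathcal D$ has at least $2^{n^{1/(5h)}}$ units.
> 2. There is an absolute constant $c>0$ such that the following holds for all $m\ge4$ and $2\le L<h$ with $L\le c\log n/\log\log n$. The least size needed to compute $f$ in depth $L$ is $2^{n^{\Theta(1/L)}}$, both for $G$-networks and for equivariant ReLU MLPs.
> 3. For any fixed $C\ge2$, the least depth needed to compute $f$ in size $n^C$ is $\Theta(\min\{h,\ \log n/\log\log n\})$.

*Proof.* Part 1 follows from $K(h-1)=d/(36h)$ and $m=n^{1/h}$.

There is an absolute constant $c_0>0$ with $d\ge m^{c_0}$ for all $m\ge4$. Moreover, $\lfloor (h-1)/L\rfloor=\lceil h/L\rceil-1\ge h/(2L)$ for $L<h$, and $h\le\log n$. Theorem 4.1 and Claim 1 therefore give
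$$\frac{n^{c_0/(2L)}}{36\log n}\ \le\ \log(\text{least size})\ \le\ \log n+n^{4/L}.$$
In the range of part 2, the logarithmic terms are absorbed.

For part 3, the left inequality shows that size $n^C$ and $L<h$ force $L=\Omega(\log n/\log\log n)$. Conversely, the right inequality gives size at most $n^2$ when $4\log n/\log\log n\le L<h$, and depth $h$ always suffices. ∎

Part 1 does not depend on allowing a nonlinear output. On the support of $\mathcal D$, the argument of the last $\sigma$ in (1) is already $0$ or $1$. Hence it also separates MLPs with a linear readout and $h-1$ hidden layers from those with $h-2$.

### 4.4 Breaking the Symmetry

The cost above comes from equivariance. Allender [1] proved that polynomial-size AND–OR–NOT circuits of constant depth can be simulated by majority circuits of depth three and size $2^{(\log n)^{O(1)}}$. On bits, a majority gate equals $\sigma(z)-\sigma(z-1)$ for an integer-valued affine form $z$.

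So, for fixed $h$, an unconstrained ReLU MLP with three layers and quasi-polynomial size computes $f$. An equivariant network for the same function has exponential size, even if it is allowed $h-1$ layers.

Giving up a small part of the symmetry does not avoid this cost.

> **Claim 3.** Let $H\le G$. Consider an $H$-network on the same inputs, with depth $L\le h-2$ and orbits of size at most $\rho$. If $[G:H]\,\rho<2^{K(L+1)}$, then under $\mathcal D$ its output is independent of $f$.

*Proof.* We run one copy of the network for each coset of $H$. Formally, replace each layer $V_t$, $t\ge1$, by the set of pairs $(g,v)\in G\times V_t$, identifying $(gk,v)$ with $(g,kv)$ for $k\in H$. Let $G$ act on the first coordinate, and give $(g,v)$ the state $y_v(g^{-1}x)$. This is well defined by (3).

The $G$-orbit of a pair of units records whether they belong to the same copy and, if so, their $H$-orbit within it. For an input $w$, the $G$-orbit of $((g,v),w)$ records the $H$-orbit of $(v,g^{-1}w)$. Hence the new layers have the form (2). The stabilizer of $(g,v)$ is $gH_vg^{-1}$, so local layers remain local. Every orbit has size at most $[G:H]\rho$.

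Append a pooling layer that returns the multiset of the outputs of all copies. By Theorem 4.1, this multiset is the same for $x^+$ and $x^-$. It determines the distribution of the original output on $gx^\pm$ for uniform $g$. ∎

## 5 Application: Graph Networks

The hierarchy also holds for the usual symmetry of graphs. The input is now a pair of $N\times N$ matrices: an adjacency matrix $A$ and a matrix $X$ of edge features. The group $S_N$ permutes rows and columns together. A network has *order* $k$ if its units are indexed by a channel and a tuple of at most $k$ vertices.

> **Corollary 5.1.** Let $N\le4n/3$ be the number of nodes of the tree. There are two edge-labeled directed trees on $N$ vertices with the following properties.
>
> 1. An $S_N$-equivariant ReLU MLP of order $2$, with $h$ layers and two channels, outputs $1$ on the first and $0$ on the second.
> 2. Every $S_N$-network of depth at most $L$, $1\le L<h$, that distinguishes them has an orbit of size at least $2^{K(L)}$. If it has order $k\ge2$, then $k\ge K(L)/\log N$.

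For fixed $h$, removing a single layer thus raises the required order from $2$ to $N^{\Omega(1/h)}$.

*Proof.* Let $A_{uw}=1$ if $w$ is a child of $u$. Let $X_{uw}=x_w$ if, in addition, $w$ is a leaf. All other entries are zero. The two graphs correspond to $x=x^+$ and $x=x^-$.

For part 1, carry $A$ in one channel. In the other, compute
$$E^{(0)}=X,\qquad E^{(j)}_{uw}=\sigma\Big(A_{uw}-\sum_zE^{(j-1)}_{wz}\Big)\quad(1\le j<h).$$
These are layers of the kind described in [17]. The matrix $E^{(j)}$ vanishes off the edges. By induction on $j$, its entry on the edge into $w$ equals $f_w(x)$ if $w$ has height $j$, and does not depend on $x$ if $w$ has smaller height. Therefore
$$\sum_{u,w}E^{(h-1)}_{uw}=C+\sum_{w\text{ child of the root}}f_w(x)$$
for a constant $C$. The last layer outputs $\sigma\big(1+C-\sum_{u,w}E^{(h-1)}_{uw}\big)=f(x)$.

For part 2, regard $G$ as a subgroup of $S_N$. Its orbits refine those of $S_N$, and its stabilizers are smaller. So an $S_N$-network is a $G$-network, and its local layers remain local.

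Each entry of $A$ and $X$ is either constant along its $G$-orbit, or a copy of a leaf bit fixed by its stabilizer. These entries therefore form a local layer above the input $x$, and Theorem 4.1 applies. The added input orbit has the same size as the orbit of leaf edges. Finally, an orbit of $k$-tuples has at most $N^k$ elements. ∎

The lower bound covers layers that are not linear. A round of message passing, or a self-attention layer on vertices or tuples, uses one pooling layer. So does the matrix product of [16]: one forms the products on triples locally and then pools.

Structural encodings computed equivariantly from $A$ alone are also allowed, because they are constant on $G$-orbits. Encodings that give the vertices distinct identities are not covered.

## Conclusion

For nested sets and for graphs, each additional equivariant layer can save an exponential number of units, whatever permutation representations the hidden layers use. For the NOR tree we determined the full trade-off, up to the constant in the exponent $\Theta(1/L)$.

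That constant remains open. For fixed $h\ge3$ and depth $h-1$, we place the logarithm of the size between $m^{1/4-o(1)}$ and $O(m)$. Our proof also leaves out trees with two or three children per node. It says nothing about the depth hierarchy for unconstrained networks, where our target is much easier.

## Broader Impact

This work is theoretical. It identifies tasks on which neither width nor higher-order features can substitute for depth at a reasonable cost. The hard inputs are specially constructed, so the bounds should not be read as predictions for typical datasets.

## A Proof of Theorem 4.1

We first attach a small subtree to every unit with a small orbit. We then compute averages over the symmetries that fix a subtree. An induction over the layers combines the two.

### A.1 Small Orbits Have Small Supports

**Claim 4.** *Let $\Omega$ be a disjoint union of finite blocks $\Omega_u$, each with at least three points. Let $H$ be a subgroup of index at most $2^K$ in $B=\prod_u\operatorname{Sym}(\Omega_u)$. Then there is a set $Y\subseteq\Omega$ with $|Y|\le9K$ such that $\operatorname{Alt}(\Omega_u\setminus Y)\le H$ for every $u$.*

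*Proof.* Join two points if some $3$-cycle in $H$ moves both, and call the connected components *classes*. Each class lies in one block and has either one point or at least three. The group $H$ permutes the classes. A connected family of $3$-cycles generates the alternating group on the points it moves, so $H$ contains the alternating group of each class.

Let $Y$ contain all singleton classes and, in each block, all other classes except one of largest size. Then $\Omega_u\setminus Y$ is a class or is empty. It remains to bound $|Y|$.

**Part 1. At most $6K$ classes are singletons.** Call $Z\subseteq\Omega$ *rigid* if no nonidentity element of $H$ moves only points of $Z$. Write $Z_u=Z\cap\Omega_u$. If $Z$ is rigid, then $\prod_u\operatorname{Sym}(Z_u)$ meets $H$ trivially, so its order is at most $2^K$. Hence
$$\sum_u\max\{|Z_u|-1,0\}\le K. \tag{4}$$

Choose a maximal rigid set $Z$, and then a maximal rigid subset $Z'$ of $\Omega\setminus Z$. Let $a\notin Z\cup Z'$. By maximality there are $g,g'\in H$ that both move $a$, and that move only points of $Z\cup\{a\}$ and $Z'\cup\{a\}$, respectively. Put $z=g(a)\in Z$ and $z'=g'(a)\in Z'$. Since $a$ is the only point moved by both, $gg'g^{-1}=(a\,z)\,g'\,(a\,z)$. Thus
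$$gg'g^{-1}g'^{-1}=(a\,z)(z'\,z)$$
is a $3$-cycle in $H$ on $\{a,z,z'\}$. In particular, every singleton class lies in $Z\cup Z'$.

Suppose $|Z_u|,|Z'_u|\le1$. Then $\Omega_u$ has a point outside $Z\cup Z'$, and every such point is joined to the same two points $z,z'$. So $\Omega_u$ is a single class.

In any other block, $|Z_u|+|Z'_u|$ is at most three times the total contribution of that block to (4) for $Z$ and for $Z'$. Summing over these blocks gives at most $6K$ singletons.

**Part 2. The other classes in $Y$ have at most $3K$ points.** Choose an anchor point in every nonsingleton class, and call its other points *movable*. Take a maximal family of disjoint pairs, each made of movable points from different classes of the same block. Let there be $\nu$ pairs.

Swapping the pairs in any subfamily sends the partition into classes to another partition. These $2^\nu$ partitions are distinct, because the anchor that accompanies a point reveals whether it was swapped. Since $H$ stabilizes the original partition, its $B$-orbit has size at most $2^K$. So $\nu\le K$.

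By maximality, the unpaired movable points of a block all lie in one class. The number of paired points is therefore at least $\sum_C(|C|-1)$, where $C$ ranges over the nonsingleton classes in $Y$. As $|C|\ge3$, we get $\frac23\sum_C|C|\le2\nu\le2K$. ∎

We now return to the tree. For an inner node $u$ and $\pi\in S_m$, let $\pi_u\in G$ send each word $uiw$ to $u\pi(i)w$ and fix all other words. It permutes the subtrees below the children of $u$.

Let $S$ be a set of nodes that contains the root and is closed under taking parents. Write $S_i$ for its nodes of height $i$, and $S_{\le i}$ for those of height at most $i$. Nodes outside $S$ are *free*, and every descendant of a free node is free.

Let $\Gamma_S$ be the group generated by all $\pi_u$ for which $\pi$ is even and moves only free children of $u$. It fixes every node of $S$.

Call $S$ *admissible* if every inner node has either no free children or at least $r+2$. Since $m\ge2r\ge r+2$, the root alone is admissible. We say that $S$ *supports* a unit $v$ if $S$ is admissible and $\Gamma_S\le G_v$.

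**Claim 5.** *A unit whose orbit has size at most $2^K$ has a support $S$ with $|S_i|\le36hK$ for all $i<h$.*

*Proof.* Let $v$ be the unit. For $1\le i\le h$, the maps $\pi_u$ with $u$ of height $i$ generate a subgroup $B_i\le G$. It acts faithfully on the nodes of height $i-1$, as the product of the symmetric groups of the sibling sets. The index of $G_v\cap B_i$ in $B_i$ is at most $[G:G_v]\le2^K$. Claim 4 gives a set $Y_i$ of at most $9K$ nodes of height $i-1$.

Let $S^0$ consist of the root, the nodes in the sets $Y_i$, and their ancestors. Then $\Gamma_{S^0}\le G_v$, and $S^0$ has at most $9hK$ nodes at each height below $h$.

Whenever a node has between $1$ and $r+1$ children outside $S^0$, add those children. Call the result $S$. Such a node already has at least $m-r-1\ge m/2-1\ge m/4$ children in $S^0$. So it belongs to $S^0$, and the number of nodes at each height grows by a factor of at most four. The added nodes have no children in $S$. Thus $S$ is admissible, and $\Gamma_S\le\Gamma_{S^0}\le G_v$. ∎

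### A.2 Averaging Lowers the Degree

For $\lambda\in\Lambda$, let $\Lambda_S(\lambda)$ be the set of balanced labelings that agree with $\lambda$ on $S$.

**Claim 6.** *If $S$ is admissible and $\gamma$ is uniform in $\Gamma_S$, then $\lambda\circ\gamma$ is uniform in $\Lambda_S(\lambda)$.*

*Proof.* The group $\Gamma_S$ acts on $\Lambda_S(\lambda)$, so it suffices to show that the action is transitive. Any two labelings in this set agree at the root. Suppose they agree at all heights at least $i$, and let $u$ have height $i\ge1$.

The free children of $u$ carry the same multiset of labels in both labelings, so some permutation $\pi$ of them matches one arrangement to the other. If there are any free children, there are at least $r+2$, and two of them have the same label. We may therefore take $\pi$ even.

Applying these maps $\pi_u$ makes the labelings agree at height $i-1$ as well. Continue down to the leaves. ∎

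A uniform $\mu\in\Lambda_S(\lambda)$ can be generated from the root downward. Nodes of $S$ receive their labels from $\lambda$. Once height $i$ has been labeled, the free children of each node $u$ of height $i$ receive a uniformly random arrangement of the multiset
$$M(\mu(u))\ \text{ minus the labels of the children of }u\text{ in }S, \tag{5}$$
independently for different $u$.

This procedure gives the uniform distribution. The number of ways to complete the subtree of a free child depends only on its label, so all arrangements have equally many completions. Choices in disjoint subtrees do not constrain one another.

**Claim 7.** *Let $S$ be admissible, and let $a\ge0$ and $b\ge1$ be integers with $a+b<h$. Let $S'$ be closed under taking parents, with $|S'_a|<d^b$. Let $F$ be a real function of the labels on $S'_{\le a}$. Then the mean of $F$ over $\Lambda_S(\lambda)$ depends only on the restriction of $\lambda$ to $S_{\le a+b}$.*

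*Proof.* Let $\mu$ be uniform in $\Lambda_S(\lambda)$. Let $F_i$ be the conditional expectation of $F$ given all labels at heights at least $i$. Put $W=S'_a\setminus S$. We prove the following for $a+1\le i\le a+b+1$.

> $(\ast)$ $F_i$ is given by a polynomial of total degree at most $|W|/d^{\,i-a-1}$ in the labels at height $i$. Its coefficients depend only on the restriction of $\lambda$ to $S_{\le i-1}$.

At $i=a+b+1$ the degree is less than one. So $F_i$ is constant, and the claim follows.

**Part 1. The case $i=a+1$.** Every node of $S'_{\le a}$ lies in the subtree of a node of $S'_a$. By the downward description, $F_a=\psi(\mu|_W)$ for a function $\psi$ on $\{0,\dots,r\}^W$ that depends only on the restriction of $\lambda$ to $S_{\le a}$.

Fix $z\in\{0,\dots,r\}^W$. For a node $u$ of height $a+1$, define:

- $\phi_u$, the number of its free children;
- $k_u$, the number of its children in $W$;
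- $k_{u,c}$, the number of those to which $z$ assigns the label $c$;
- $N_{u,c}$, the multiplicity of $c$ in (5).

Write $(N)_k=N(N-1)\cdots(N-k+1)$. The conditional probability that $\mu|_W=z$ is
$$\prod_u\frac{\prod_c(N_{u,c})_{k_{u,c}}}{(\phi_u)_{k_u}}.$$

By (M2), $N_{u,c}$ is affine in $\mu(u)$, with coefficients determined by the labels on $S_a$. So this probability is a polynomial of degree at most $\sum_{u,c}k_{u,c}=|W|$ in the labels at height $a+1$. Multiplying by $\psi(z)$ and summing over $z$ proves $(\ast)$ for $i=a+1$.

**Part 2. From $i$ to $i+1$.** Suppose the polynomial for $F_i$ has degree at most $\Delta$. Substitute the labels of the nodes in $S_i$. What remains is a polynomial in the free labels at height $i$, with coefficients determined by the labels on $S_{\le i}$.

To obtain $F_{i+1}$, we average it over independent uniform permutations of the free children of each node $u$ of height $i+1$. The average has degree at most $\Delta$ and is symmetric within each sibling set. Power sums generate the symmetric polynomials over $\mathbb R$, so the average is a linear combination of products
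$$p_{e_1}(u_1)\cdots p_{e_\ell}(u_\ell),\qquad e_1+\dots+e_\ell\le\Delta. \tag{6}$$
Here $p_e(u)$ is the sum of the $e$th powers of the labels of the free children of $u$. By fixing one such expansion for each averaged monomial, we keep the coefficients determined by the labels on $S_{\le i}$.

By (5), $p_e(u)$ is the $e$th power sum of $M(\mu(u))$ minus a number determined by the labels on $S_i$. By (M2) it is affine in $\mu(u)$. By (M3) it does not involve $\mu(u)$ when $e<d$.

A product (6) has at most $\Delta/d$ factors of order at least $d$. It therefore has degree at most $\Delta/d$ in the labels at height $i+1$. This proves $(\ast)$ for $i+1$. ∎

### A.3 Induction over the Layers

Put $b=\lfloor (h-1)/L\rfloor$, so that $b\ge1$ and $bL<h$. Consider a $G$-network of depth at most $L$ in which every orbit has fewer than $2^{K(L)}$ units. By Claim 5, every unit has a support with fewer than $36hK(L)=d^b$ nodes at each height below $h$. Call such a support *small*.

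**Claim 8.** *Let $v\in V_t$, and let $j$ be the number of pooling layers among $V_1,\dots,V_t$. For every support $S$ of $v$, the state $y_v(x(\lambda))$ depends on $\lambda\in\Lambda$ only through its restriction to $S_{\le bj}$.*

*Proof.* We use induction on $t$.

**Inputs.** Every free node is moved by $\Gamma_S$. Indeed, its highest free ancestor (possibly itself) is one of at least four free children of a node of $S$, and $\Gamma_S$ permutes these children transitively. A leaf $v$ supported by $S$ therefore belongs to $S_0$, and its state is determined by $\lambda(v)$.

**Local layers.** Every unit used by $v$ is fixed by $G_v$, and hence by $\Gamma_S$. So $S$ supports each of these units, and the induction hypothesis applies to all of them.

**Pooling layers.** Split the earlier units into orbits of $\Gamma_S$. Let $\mathcal O$ be one such orbit, and let $v'\in\mathcal O$. Since $\Gamma_S$ fixes $v$, we have $[v,\gamma v']=[v,v']$ for all $\gamma\in\Gamma_S$. By (2), it is enough to show that the multiset of states in $\mathcal O$ is determined by the labels on $S_{\le bj}$.

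Fix a state $\xi$. Take $\gamma$ uniform in $\Gamma_S$ and $\mu$ uniform in $\Lambda_S(\lambda)$. By (3) and Claim 6, the fraction of units of $\mathcal O$ in state $\xi$ is
$$\Pr_\gamma\big[y_{\gamma v'}(x(\lambda))=\xi\big]
=\Pr_\gamma\big[y_{v'}(x(\lambda\circ\gamma))=\xi\big]
=\Pr_\mu\big[y_{v'}(x(\mu))=\xi\big].$$

Let $S'$ be a small support of $v'$, and put $a=b(j-1)$. By the induction hypothesis, the indicator of the last event is a function of the labels on $S'_{\le a}$. Extend it by zero to label patterns that occur in no balanced labeling.

We have $|S'_a|<d^b$ and $a+b=bj<h$. Claim 7 shows that the probability depends only on the restriction of $\lambda$ to $S_{\le bj}$. ∎

The output unit is fixed by $G$, so it is supported by the set $S$ containing only the root. Since $bL<h$, the set $S_{\le bL}$ is empty. By Claim 8, the output is the same on $x(\lambda)$ for every balanced labeling $\lambda$. In particular, it is the same on $x^+$ and $x^-$. This proves Theorem 4.1. ∎
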